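\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[]{On Souslin sets and the solvability of Monge and nonlinear Kantorovich problems with polynomial cost functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vskip .2in

{\bf Abstract.}
We consider the Monge problem and the nonlinear Kantorovich problem with a barycentric cost when both marginals are Lebesgue measure on $[0,1]$ and the cost function is a polynomial in two variables. We prove that a set $A\subset[0,1]$ is Souslin if and only if there are polynomials $c_0,c_1$ such that $A$ is the set of those $a\in[0,1]$ for which the problem with the cost function $c_0+ac_1$ has a minimizer. Polynomials with integer coefficients give exactly the effectively Souslin sets. Consequently, the existence of a minimizer is not a Borel property of the coefficients, and for integer polynomials it is undecidable and, moreover, $\Sigma^1_1$-complete. For barycentric costs and general marginals, the first of which is atomless, we obtain a dichotomy: either a minimizer always exists, or all Souslin sets occur as solvability sets.

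Keywords: optimal transportation problem, Monge problem, nonlinear Kantorovich problem, convex dominance, Souslin set, undecidability.

\vskip .2in

\section{Introduction}

The optimal transportation problem has two classical formulations. Let $\mu$ and $\nu$ be Borel probability measures on Polish spaces $X$ and $Y$, let $h$ be a cost function on $X\times Y$, and let $\Pi(\mu,\nu)$ be the set of transport plans, that is, of probability measures on $X\times Y$ with marginals $\mu$ and $\nu$. Following Kantorovich, one minimizes $\int h\,d\sigma$ over $\Pi(\mu,\nu)$. For a nonnegative lower semicontinuous $h$ a minimizer exists by compactness. Following Monge, one minimizes
$$
\int_X h(x,Tx)\,\mu(dx)
$$
over Borel mappings $T\colon X\to Y$ with $\mu\circ T^{-1}=\nu$. By Pratelli's theorem \cite{Prat}, the two infima are equal if $\mu$ has no atoms and $h$ is nonnegative and continuous. The second infimum need not be attained, and a large literature is devoted to conditions under which it is. The best known one is the twist condition, which requires injectivity of $y\mapsto\nabla_xh(x,y)$ (see \cite{GM}, \cite{CDP}, \cite{BK12}, \cite{V09}).

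The same difficulty arises in nonlinear Kantorovich problems, also called weak transport problems (see \cite{G}, \cite{Alib}, \cite{BaB}, \cite{Ac}). Here a plan is written as $\sigma(dx\,dy)=\sigma^x(dy)\,\mu(dx)$ and the cost depends on the conditional measure $\sigma^x$, an element of the space $\mathcal P(Y)$ of probability measures on $Y$. The integral of $h(x,\sigma^x)$ attains its minimum if $h$ is nonnegative, lower semicontinuous and convex in the measure (see \cite{BaB}, \cite{BRez}), but without convexity this can fail \cite{BPR}.

Popova \cite{P} examined the existence of minimizers for three classes of cost functions: $h(x,y,\sigma^x)$, $\Psi(g(\sigma^x)-f(x))$ and $h(x,g(\sigma^x))$. In the last class
$$
g(p)=\int_Y F(y)\,p(dy)
$$
with a $\nu$-integrable Borel mapping $F\colon Y\to\mathbb R^d$. For measures on $\mathbb R^d$ with finite first moments write $\zeta\preceq_c\eta$ if $\int\varphi\,d\zeta\le\int\varphi\,d\eta$ for all convex $\varphi$. By Strassen's theorem \cite{Strassen}, this holds if and only if $\eta=\int\pi^u\,\zeta(du)$ for a Borel family of probability measures $\pi^u$ with barycenters $u$. According to \cite[Theorem~4.1]{P}, for Souslin spaces $X,Y$ and a Borel function $h$ the problem
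\begin{equation}\label{gp}
\int_X h(x,g(\sigma^x))\,\mu(dx)\to\inf,\quad \sigma\in\Pi(\mu,\nu),
\end{equation}
and the Monge problem with convex dominance
\begin{equation}\label{conv}
\int_X h(x,Tx)\,\mu(dx)\to\inf,\quad T\colon X\to\mathbb R^d,\ \mu\circ T^{-1}\preceq_c\nu\circ F^{-1},
\end{equation}
have the same infimum, and if one of them has a minimizer, then so does the other.

Minimizers can be absent even for very simple data. In \cite[Example~4.6]{P} the marginals are uniform distributions on two intervals and the cost function is $(x^2-y^2)^2$. For the cost function $(x-y)^2$ a minimizer exists. This leads to the question of which polynomials have a minimizer when the marginals are uniform. One might expect an algebraic answer. For polynomials of a given degree, both convexity in $y$ and the twist condition are semialgebraic conditions on the coefficients, and the infimum depends on the coefficients continuously.

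We recall the notions needed to give the answer. Let $\mathbb N=\{1,2,\dots\}$. For a finite sequence $w$ of natural numbers, $[w]$ denotes the set of all $\omega\in\mathbb N^{\mathbb N}$ beginning with $w$. A basic set is a product $V\times[w]$, where $V\subset\mathbb R^k$ is an open box with rational vertices or the empty set. Souslin (analytic) sets in $[0,1]^k$ are the projections of closed subsets of $[0,1]^k\times\mathbb N^{\mathbb N}$, that is, the sets
\begin{equation}\label{souslin}
A=\{a\in[0,1]^k\colon\ \exists\,\omega\in\mathbb N^{\mathbb N}\ \ \forall\, l\ \ (a,\omega)\notin V_l\times[w_l]\},
\end{equation}
where $V_l\times[w_l]$ is a sequence of basic sets. If this sequence can be produced by an algorithm, then $A$ is called effectively Souslin, or a $\Sigma^1_1$ set. We use the symbol $\Sigma^1_1$ only in this effective sense.

Similarly, a subset of a recursively presented Polish space is effectively closed if its complement is the union of a computable sequence of basic open sets. Projections of effectively closed sets along such spaces are $\Sigma^1_1$, and the class $\Sigma^1_1$ is preserved by computable images and preimages. A $\Sigma^1_1$ subset of $\mathbb N$ is complete if every $\Sigma^1_1$ subset of $\mathbb N$ is its preimage under a computable function. Complete sets exist. They are not arithmetical, so they remain undecidable even with an oracle for the halting problem or any of its finite iterates. For these facts see \cite[Chapters~3 and~4]{Mosch}.

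In Section~2 we determine all sets of parameters on which an affine family of polynomial cost functions has a minimizer, for Lebesgue marginals on $[0,1]$. With integer coefficients these are exactly the $\Sigma^1_1$ sets, and with real coefficients all Souslin sets appear. The answer is the same for the nonlinear problem and for the classical Monge problem. Hence neither problem admits a Borel criterion of existence or an algorithm deciding existence. The main construction is carried out in Section~3. Section~4 transfers the result to the other two classes of cost functions from \cite{P}. In Section~5 we return to problem (\ref{gp}) with an arbitrary atomless measure $\mu$. We prove that a minimizer always exists if $\nu\circ F^{-1}$ is purely atomic, and that all Souslin sets occur in every other case.

The main theorem has the same form as the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, which identifies the solvability sets of Diophantine equations with the recursively enumerable sets. Non-Borel existence problems are known in ergodic theory \cite{FRW} and in the theory of Borel graphs \cite{TV}. In optimal transportation, Toneian \cite{Ton} has recently shown that Borel cost functions can represent arbitrary parametrized Borel minimization problems, so that the Kantorovich value can be a non-Borel function of the marginals. In our setting the value is continuous, and the complexity lies in its attainment. The closest predecessor of our construction is Laczkovich's example \cite{Lacz} of a finite union of segments in the square that contains a perfect matching but no measurable one. We use the parity obstruction for irrational rotations on which that example rests. We also borrow counter machines from \cite{Minsky} and the description of $\Sigma^1_1$ sets by recurrent computations from \cite{Harel}, \cite{AH}. The use of rational multiplications as an irrational rotation is familiar from Kari's aperiodic tilings \cite{Kari}.

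\section{Solvability sets for polynomial cost functions}

Let $\lambda$ be Lebesgue measure on $[0,1]$. Denote by $b(p)$ and $\Var(p)$ the barycenter and the variance of $p\in\mathcal P([0,1])$. Consider the Monge problem
\begin{equation}\label{M}
\int_0^1 h(x,Tx)\,dx\to\inf,\quad \lambda\circ T^{-1}=\lambda,
\end{equation}
and the nonlinear Kantorovich problem
\begin{equation}\label{B}
\int_0^1 h(x,b(\sigma^x))\,dx\to\inf,\quad \sigma\in\Pi(\lambda,\lambda).
\end{equation}
A problem is called solvable if its infimum is attained. Given polynomials $c_0,\dots,c_k$ in $x$ and $y$, set
\begin{equation}\label{family}
h_a=c_0+a_1c_1+\dots+a_kc_k,\quad a\in[0,1]^k.
\end{equation}
The solvability set of a problem for this family is the set of all $a\in[0,1]^k$ such that the problem with the cost function $h_a$ is solvable.

\begin{theorem}\label{main}
For a set $A\subset[0,1]^k$ the following conditions are equivalent:

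{\rm(i)} $A$ is a $\Sigma^1_1$ set,

{\rm(ii)} $A$ is the solvability set of problem {\rm(\ref{M})} for a family {\rm(\ref{family})} with $c_0,\dots,c_k\in\mathbb Z[x,y]$,

{\rm(iii)} $A$ is the solvability set of problem {\rm(\ref{B})} for such a family.

Moreover, the same family can be taken in {\rm(ii)} and {\rm(iii)}.
\end{theorem}

The proof of Theorem \ref{main} uses subsets of the square of the following kind. Suppose we are given

(a) pairwise distinct non-constant affine functions $\ell_1(x),\dots,\ell_n(x)$ with rational coefficients,

(b) affine functions $\xi_0(a),\dots,\xi_M(a)$ with rational coefficients such that $0=\xi_0\le\xi_1\le\dots\le\xi_M=1$ on $[0,1]^k$,

(c) a surjection $e\mapsto m(e)$ of $\{1,\dots,n\}$ onto $\{1,\dots,M\}$.

\noindent
If the sets
$$
S_a=\bigcup_{e=1}^n\bigl\{(x,\ell_e(x))\colon\ \xi_{m(e)-1}(a)\le x\le\xi_{m(e)}(a)\bigr\},\quad a\in[0,1]^k,
$$
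are contained in $[0,1]^2$, we call them a {\it polygonal family}. Thus the lines are fixed, and only the endpoints of the segments move with $a$.

\begin{proposition}\label{segments}
For every $\Sigma^1_1$ set $A\subset[0,1]^k$ there is a polygonal family such that

{\rm(i)} for every $a\in[0,1]^k$ some measure from $\Pi(\lambda,\lambda)$ is concentrated on $S_a$,

{\rm(ii)} a Borel mapping $T$ with $\lambda\circ T^{-1}=\lambda$ and $(x,Tx)\in S_a$ a.e. exists if and only if $a\in A$.
\end{proposition}

This proposition is proved in Section~3. The zero set of a polynomial that contains a segment contains the whole line, so $S_a$ cannot in general be described by a polynomial equation. It can, however, be described as a set of minimum points.

\begin{proposition}\label{poly}
For every polygonal family there is a polynomial $Q_a(x,y)$ in $a,x,y$ with integer coefficients, affine in $a$, with the following property. For all $x\in[0,1]$ outside a finite set and all $a\in[0,1]^k$, the set of minimum points of $Q_a(x,\cdot)$ on $[0,1]$ equals $\{y\colon (x,y)\in S_a\}$.
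\end{proposition}

\begin{proof}
Set
$$
\varphi_m(a,x)=\sum_{j=1}^{m-1}(\xi_j(a)-x),\quad 1\le m\le M,\qquad \varphi=\min_m\varphi_m.
$$
The differences $\varphi_{m+1}-\varphi_m=\xi_m(a)-x$ are nondecreasing in $m$. Hence for $x\in[0,1]$
\begin{equation}\label{select}
\varphi_m(a,x)=\varphi(a,x)\iff \xi_{m-1}(a)\le x\le\xi_m(a).
\end{equation}
Next, put
$$
P=\prod_e(y-\ell_e(x)),\qquad W=\prod_{e\ne f}(\ell_e(x)-\ell_f(x))^4,
$$
$$
L_e=\prod_{f\colon f\ne e}\frac{y-\ell_f(x)}{\ell_e(x)-\ell_f(x)},\qquad G_e=WL_e^2(2-L_e)^2.
$$
Here $W$ is a nonzero polynomial in $x$, and the $G_e$ are nonnegative polynomials from $\mathbb Q[x,y]$. Regard them as polynomials in $y$ over the field $\mathbb Q(x)$. Then $G_e$ is divisible by $(y-\ell_f)^2$ for $f\ne e$. Since $L_e(2-L_e)=1-(1-L_e)^2$, the difference $G_e-W$ is divisible by $(y-\ell_e)^2$. Therefore,
$$
\sum_eG_e=W+RP^2,
$$
where $R\in\mathbb Q[x,y]$, because $P$ is monic in $y$. Take an integer $K$ larger than the maximum of $|R\varphi|$ on $[0,1]^{k+2}$ and set
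$$
Q_a=KP^2+\sum_eG_e\,\varphi_{m(e)}.
$$
This polynomial is affine in $a$, and
$$
Q_a-W\varphi=(K+R\varphi)P^2+\sum_eG_e\,(\varphi_{m(e)}-\varphi).
$$
All terms on the right are nonnegative on $[0,1]^{k+2}$. Let $W(x)\ne0$. The first term vanishes only at the points $y=\ell_e(x)$, and at such a point the right-hand side equals $W(\varphi_{m(e)}-\varphi)$. By (\ref{select}), the right-hand side vanishes exactly when $(x,y)\in S_a$. Such $y$ exist by (c), and $W\varphi$ does not depend on $y$. It remains to multiply $Q_a$ by a positive common denominator of its coefficients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $A$ be a $\Sigma^1_1$ set. Take $S_a$ and $Q_a$ from Propositions \ref{segments} and \ref{poly}, and put
$$
r_a(x,y)=Q_a(x,y)-\min_{z\in[0,1]}Q_a(x,z).
$$
This function is continuous and nonnegative, and outside finitely many vertical lines its zero set coincides with $S_a$. By Proposition \ref{segments} and Pratelli's theorem,
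\begin{equation}\label{ra}
\inf_{\lambda\circ T^{-1}=\lambda}\int_0^1r_a(x,Tx)\,dx=0,\quad\text{with attainment if and only if } a\in A.
\end{equation}
Set
$$
h_a(x,y)=Q_a(x,y)-y^2,\qquad \kappa_a=\int_0^1\min_{z\in[0,1]}Q_a(x,z)\,dx-\frac13.
$$
The functional in (\ref{M}) equals $\kappa_a+\int r_a(x,Tx)\,dx$, so the solvability set of (\ref{M}) is $A$. For $\sigma\in\Pi(\lambda,\lambda)$ we have $\int b(\sigma^x)^2\,dx=1/3-\int\Var(\sigma^x)\,dx$. Hence the functional in (\ref{B}) equals
$$
\kappa_a+\int_0^1r_a(x,b(\sigma^x))\,dx+\int_0^1\Var(\sigma^x)\,dx.
$$
By (\ref{ra}) its infimum is $\kappa_a$. A plan attains this value precisely when $\sigma^x=\delta_{Tx}$ and $r_a(x,Tx)=0$ a.e., in which case $T$ preserves $\lambda$. So the solvability set of (\ref{B}) is also $A$.

We now show that solvability sets are $\Sigma^1_1$. Let $\mathcal T$ be the space of measurable mappings $T\colon[0,1]\to[0,1]$ with the metric of $L^1$. A step function of order $n$ is a function constant on each interval $((i-1)/n,i/n)$. Step functions with rational values give a recursive presentation of $\mathcal T$. The integral $J(h,T)=\int h(x,Tx)\,dx$ is a computable function of $T$ and of the coefficients of the polynomial $h$. We replace (\ref{B}) by the equivalent problem (\ref{conv}), whose admissible mappings are described by the inequalities
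$$
\int_0^1(Tx-r)^+\,dx\le\frac{(1-r)^2}{2},\quad r\in\mathbb Q\cap[0,1],
$$
with equality for $r=0$. In problem (\ref{M}) equality is required for all $r$. Thus both sets of admissible mappings are effectively closed.

Each of these sets contains a computable dense sequence $T_1,T_2,\dots$. For (\ref{M}) take the mappings $\pi$ that permute the intervals $((i-1)/n,i/n)$ by translations. Indeed, let $T$ preserve $\lambda$, let $T'$ be a step function close to $T$, and choose $\pi$ so that $T'\circ\pi^{-1}$ is nondecreasing. Increasing rearrangement is a contraction in $L^1$, whence
$$
\|T'-\pi\|_1=\|T'\circ\pi^{-1}-{\rm id}\|_1\le\|T'-T\|_1.
$$
For (\ref{conv}) take the admissible step functions with rational values. Indeed, averaging over the intervals $((i-1)/n,i/n)$ preserves admissibility. A step function of order $n$ is admissible if and only if the sum of any $j$ of its $n$ values is at least $j^2/(2n)$, with equality for $j=n$. These conditions define a rational polytope, in which rational points are dense.

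In both cases the set of pairs $(h,T)$ such that $T$ is admissible and $J(h,T)\le J(h,T_l)$ for all $l$ is effectively closed, uniformly in the degree of $h$. Its projection is the set of polynomials for which the problem is solvable. Hence this set of polynomials is $\Sigma^1_1$, and so is its preimage under the computable mapping $a\mapsto h_a$.
\end{proof}

The next two statements hold for each of the problems (\ref{M}) and (\ref{B}).

\begin{corollary}\label{universal}
There exist $c_0,c_1,c_2\in\mathbb Z[x,y]$ such that the sets
$$
A_t=\{a\in[0,1]\colon\ \text{the problem with the cost } c_0+ac_1+tc_2\text{ is solvable}\},
$$
where $t\in[0,1]$, are exactly all Souslin subsets of $[0,1]$. For every sufficiently large $D$, the real polynomials of degree at most $D$ for which the problem is solvable form a Souslin set that is not Borel.
\end{corollary}

\begin{proof}
Enumerate all basic sets $V_l\times[w_l]$ in $\mathbb R\times\mathbb N^{\mathbb N}$ in a computable way. Write the points of the Cantor set as $t=\sum_l2t_l3^{-l}$ with $t_l\in\{0,1\}$. Consider the set of all pairs $(a,t)\in[0,1]^2$ such that $t$ is in the Cantor set and
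$$
\exists\,\omega\ \ \forall\, l\quad t_l=1\ \Rightarrow\ (a,\omega)\notin V_l\times[w_l].
$$
This set is $\Sigma^1_1$, and by (\ref{souslin}) its sections are exactly the Souslin subsets of $[0,1]$. Apply Theorem \ref{main} to it. The set of polynomials in the last assertion is Souslin by the proof of Theorem \ref{main}. It is not Borel, since some $A_t$ is not Borel.
\end{proof}

\begin{corollary}\label{undec}
A set $N\subset\mathbb N$ is $\Sigma^1_1$ if and only if there are $c_0,c_1\in\mathbb Z[x,y]$ such that
$$
N=\{n\in\mathbb N\colon\ \text{the problem with the cost } nc_0+c_1\text{ is solvable}\}.
$$
The set of all $h\in\mathbb Z[x,y]$ for which the problem is solvable is $\Sigma^1_1$-complete, and it remains so under a sufficiently large fixed bound on the degree. In particular, this set is undecidable.
\end{corollary}

\begin{proof}
If $N$ is $\Sigma^1_1$, apply Theorem \ref{main} to $A=\{1/n\colon n\in N\}$ and multiply the cost function $c_0+c_1/n$ by $n$. Taking a complete set $N$, we obtain a reduction to polynomials of bounded degree. Membership in $\Sigma^1_1$ was established at the end of the proof of Theorem \ref{main}.
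\end{proof}

\begin{remark}
\rm
(i) There is an integer polynomial for which the Monge problem (\ref{M}) has solutions, but none of them is a computable element of $L^1$. Indeed, the polynomials with a computable solution form an arithmetical set, which cannot coincide with the set from Corollary \ref{undec}.

(ii) All steps of the construction are algorithmic. Let $N$ be the set of indices of programs that never halt, and let $n$ be the index of a program that looks for a contradiction in ZFC. If ZFC is consistent, then the Monge problem with the cost function $nc_0+c_1$ has a solution, but by G\"odel's second incompleteness theorem this cannot be proved in ZFC.

(iii) Our polynomials are special and have large degree. We do not know the least degree for which Corollaries \ref{universal} and \ref{undec} hold.
\end{remark}

\section{Measure preserving mappings with graphs in finite unions of segments}

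In this section we prove Proposition \ref{segments}. We first describe the set $A$ by a finite system of functional relations and then turn the system into a transportation problem.

A {\it sign system} is a finite list of conditions on unknown measurable functions $f_1,\dots,f_N\colon(0,1)\to\{-1,1\}$, where $N\ge k$. Each condition has the form
\begin{equation}\label{sign}
\bigl(f_{i_1}(\alpha_1t),\dots,f_{i_r}(\alpha_rt)\bigr)\in\mathcal R\quad\text{for a.e. } t\in(0,1),
\end{equation}
where $\mathcal R\subset\{-1,1\}^r$ and the $\alpha_l$ are strictly increasing affine mappings of $(0,1)$ into itself with rational coefficients. The system is {\it solvable at} $a\in[0,1]^k$ if it has a solution with $f_j(t)=\sgn(a_j-t)$ a.e. for $j=1,\dots,k$.

\begin{proposition}\label{signs}
For every $\Sigma^1_1$ set $A\subset[0,1]^k$ there is a sign system that is solvable exactly at the points of $A$.
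\end{proposition}

For the proof we identify $C=(1/2,1]$ with the circle $(0,\infty)/2^{\mathbb Z}$. Multiplication by $3$ acts on $C$ by the formula
$$
\rho s=3s/2\ \text{ if } s\le2/3,\qquad \rho s=3s/4\ \text{ if } s>2/3.
$$
In the coordinate $\log_2s$ this is the rotation by the irrational number $\log_23$. So $\rho$ and $\rho^2$ are ergodic with respect to the measure $ds/s$, which is equivalent to $\lambda$ on $C$. The following standard fact allows us to express the positivity of the measure of a set by an almost everywhere condition.

\begin{lemma}\label{parity}
Let $Z\subset C$ be measurable. A measurable function $u\colon C\to\{-1,1\}$ with $u(\rho s)=-u(s)$ for a.e. $s\in C\setminus Z$ exists if and only if $\lambda(Z)>0$.
\end{lemma}

\begin{proof}
If $\lambda(Z)>0$, then $n(s)=\min\{n\ge0\colon\rho^ns\in Z\}$ is finite a.e., and we can take $u(s)=(-1)^{n(s)}$. If $\lambda(Z)=0$, then such a function is invariant under $\rho^2$, hence constant a.e., which is impossible.
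\end{proof}

Put
$$
H=(1/2,\,3/5],\qquad D_j=(1/2,\,1/2+a_j/10],\quad j=1,\dots,k.
$$
We use nondeterministic counter machines that have access to the input $a$ through the arcs $D_j$. Such a {\it machine} has finitely many states, including an initial state $q_0$ and a marked state $q_*$. It has integer counters $m_1,\dots,m_r$, initially equal to zero, and a finite set of instructions. An instruction leads from one state to another (or to the same state) and adds $-1$, $0$ or $1$ to each counter. It may also carry a test, which is one of the assertions $\lambda(Z)=0$ and $\lambda(Z)>0$, where
\begin{equation}\label{tests}
Z=\rho^{m_i}H\mathbin{\triangle}H\quad\text{or}\quad Z=\rho^{m_i}H\cap D_j
\end{equation}
for specified $i$ and $j$. A {\it run} is an infinite sequence of instructions $\tau_0,\tau_1,\dots$ such that $\tau_0$ starts at $q_0$, each further instruction starts where the previous one ends, and the test of each instruction holds for the values of the counters just before its execution. The machine {\it accepts} $a$ if some run enters $q_*$ infinitely many times.

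\begin{lemma}\label{machine}
For every $\Sigma^1_1$ set $A\subset[0,1]^k$ there is a machine that accepts exactly the points of $A$.
\end{lemma}

\begin{proof}
We have $\lambda(\rho^mH\mathbin{\triangle}H)=0$ if and only if $m=0$. Thus a machine can increase and decrease its counters and branch according to whether a counter is zero. By Minsky's theorem \cite{Minsky}, every recursive function can be computed with these operations, so any algorithm on integers can serve as a subroutine. A machine can also guess a natural number, by increasing a counter in a loop that it may leave at any step.

Next, a machine can approximate its input. The numbers $s_m=\rho^m1$, $m\ge0$, form a computable sequence of rationals dense in $C$. If $s_m\le3/5$, then $\rho^mH=(s_m,6s_m/5]$, and therefore
$$
\lambda(\rho^mH\cap D_j)>0\iff 10s_m-5<a_j.
$$
Given a nondegenerate closed interval in $[0,1]$ with rational endpoints that contains $a_j$, the machine finds $m$ for which $10s_m-5$ lies in the middle third of this interval. One test then gives a closed interval containing $a_j$ whose length is at most $2/3$ of the previous one. So for any $n$ the machine finds in finitely many steps a closed rational box $K_n\ni a$ of diameter less than $1/n$.

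Let $A$ be given by (\ref{souslin}) with a computable sequence of basic sets. Our machine works in rounds. In round $n$ it guesses a number $\omega_n$, appends it to the stored sequence $(\omega_1,\dots,\omega_{n-1})$ and computes $K_n$. Then it checks whether there is $l\le n$ such that $K_n\subset V_l$ and $(\omega_1,\dots,\omega_n)$ begins with $w_l$. If there is, it moves to a state from which no instruction starts. Otherwise it passes once through $q_*$ and begins the next round. The state $q_*$ is not used elsewhere.

A run enters $q_*$ infinitely many times if and only if it completes all rounds. With a sequence of guesses $\omega$ this happens if and only if $(a,\omega)$ belongs to none of the sets $V_l\times[w_l]$, since $a\in V_l$ implies $K_n\subset V_l$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{signs}]
We first list what can be expressed in a sign system. An unknown may take values in any finite set, because such values can be coded by tuples of signs. A condition may be imposed only on a subinterval with rational endpoints, by an affine change of the variable $t$.

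We view an unknown $u$ on $(0,1)$ as the sequence of functions
$$
u_n(s)=u(2^{-n}s),\quad s\in C,\ n\ge0.
$$
The condition $u'(t)=u(t/2)$ defines an unknown $u'$ with $u'_n=u_{n+1}$. Let $e$ be the unknown determined by the conditions $e(t/2)=e(t)$, $e=1$ on $(1/2,2/3)$ and $e=-1$ on $(2/3,1)$. Then the conditions
\begin{align*}
e(t)=1\ &\Rightarrow\ u''(t)=u(3t/2),\quad t\in(0,2/3),\\
e(t)=-1\ &\Rightarrow\ u''(t)=u(3t/4),\quad t\in(0,1),
\end{align*}
define an unknown $u''$ with $u''_n=u_n\circ\rho$. Consequently, any fixed relation between the values
$$
u_n(s),\quad u_n(\rho s),\quad u_{n+1}(s),\quad u_{n+1}(\rho s)
$$
of finitely many unknowns can be imposed for all $n\ge0$ and a.e. $s\in C$. We can also impose conditions for $n=0$ alone.

The relations may involve the indicator functions $I_H(s)$ and $I_{D_j}(s)$. For instance, an unknown with $u_n=I_{D_j}$ for all $n$ is determined by the conditions $u(t/2)=u(t)$, $u=0$ on $(3/5,1)$ and $u(1/2+t/10)=(1+f_j(t))/2$.

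Take the machine from Lemma \ref{machine} and add a counter $m_0$ that is increased by every instruction. Introduce an unknown $\tau$ whose values are instructions, unknowns $\beta,\gamma^0,\dots,\gamma^r$ with values in $\{0,1\}$, and unknowns $u,v$ with values in $\{-1,1\}$. We impose the following conditions for all $n\ge0$ and a.e. $s\in C$.

(1) $\tau_n(\rho s)=\tau_n(s)$ and $\beta_n(\rho s)=\beta_n(s)$. The instruction $\tau_0(s)$ starts at $q_0$, and $\tau_{n+1}(s)$ starts where $\tau_n(s)$ ends.

By ergodicity, $\tau_n$ and $\beta_n$ are then constant a.e., and we omit their argument.

(2) $\gamma^i_0=I_H$. According to whether $\tau_n$ adds $1$, $0$ or $-1$ to $m_i$, we require
$$
\gamma^i_{n+1}(\rho s)=\gamma^i_n(s),\quad \gamma^i_{n+1}(s)=\gamma^i_n(s)\quad\text{or}\quad\gamma^i_{n+1}(s)=\gamma^i_n(\rho s).
$$

This means exactly that $\gamma^i_n$ is the indicator of $\rho^{m_i}H$, where $m_i$ is the value of the counter before step $n$. In particular, $\gamma^0_n(s)=I_H(\rho^{-n}s)$. If $\tau_n$ has a test, let $Z_n$ be the corresponding set (\ref{tests}). Its indicator at $s$ is a Boolean function of $\gamma^i_n(s)$, $I_H(s)$ and $I_{D_j}(s)$, so it may be used in the conditions.

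(3) If the test of $\tau_n$ is $\lambda(Z)=0$, then $s\notin Z_n$. If the test is $\lambda(Z)>0$, then $u_n(\rho s)=-u_n(s)$ whenever $s\notin Z_n$.

By Lemma \ref{parity}, a sequence of instructions extends to a solution of (1)--(3) if and only if it is a run on the input $a$. The last condition enforces the returns to $q_*$.

(4) If $v_n(\rho s)=v_n(s)$, then $\gamma^0_n(s)=\beta_n$. If $\tau_n$ does not end at $q_*$, then $v_{n+1}(s)=v_n(s)$.

Suppose that a run enters $q_*$ infinitely many times. Cut $\{0,1,2,\dots\}$ after every $n$ for which $\tau_n$ ends at $q_*$. This gives a partition into finite blocks. For each block $\Delta$ choose the numbers $\beta_n$, $n\in\Delta$, so that the set
$$
Z=\{s\colon\ \gamma^0_n(s)=\beta_n\ \text{ for all } n\in\Delta\}
$$
has positive measure. This is possible, since finitely many such sets cover $C$. For all $n\in\Delta$ let $v_n$ be the function given by Lemma \ref{parity} for this set $Z$. Then (4) holds.

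Conversely, suppose that (1)--(4) hold, but the run enters $q_*$ only finitely many times. Then there is $n_0$ such that $v_n=v_{n_0}$ for all $n\ge n_0$. By Lemma \ref{parity}, the set $\{s\colon v_{n_0}(\rho s)=v_{n_0}(s)\}$ has positive measure. Hence by (4) there are two points $s\ne s'$ with
$$
I_H(\rho^{-n}s)=\beta_n=I_H(\rho^{-n}s')\quad\text{for all } n\ge n_0.
$$
Since $H$ is a proper nondegenerate arc, the set of rotations that take $s$ into $H$ and $s'$ out of $H$ has nonempty interior. The rotations $\rho^{-n}$, $n\ge n_0$, are dense, so we obtain a contradiction.

Thus the system is solvable at $a$ if and only if the machine accepts $a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{segments}]
We start with the sign system from Proposition \ref{signs}.

{\it Step 1. Homogeneous linear equations.}
All new unknowns below take values in $\{-1,1\}$. Add an unknown $f_0$ and the equations
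$$
f_0(t)-f_0(t/2)=0,\qquad f_0(t)-f_0((1+t)/2)=0.
$$
They imply that $f_0$ has the same mean value on all dyadic intervals, so they hold precisely when $f_0$ is constant a.e. Replace each condition (\ref{sign}) by the equations
$$
\sum_{l=1}^r\varepsilon_lf_{i_l}(\alpha_lt)+f_0(t)+z_1(t)+\dots+z_{r-1}(t)=0,
$$
one for each $\varepsilon\in\{-1,1\}^r\setminus\mathcal R$, with its own new unknowns $z_1,\dots,z_{r-1}$. If $f_0=1$, such unknowns can be found if and only if the first sum belongs to $\{-r,-r+2,\dots,r-2\}$ a.e. This says that the tuple in (\ref{sign}) differs from $\varepsilon$.

For each $j\le k$ add two unknowns $z_j',z_j''$ and the four equations
\begin{equation}\label{input}
z(t)-f_0(t)=0,\qquad \sgn(a_j-t)\,z(t)-f_j(t)=0,\qquad z\in\{z_j',z_j''\}.
\end{equation}
The duplication will be used in Step~3. Finally, for every unknown $f$ add the trivial equation $f(t)-f(t)=0$, regarded as an equation with two terms.

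All equations are homogeneous, so a solution can be normalized by $f_0=1$. Hence the new system has a solution with values in $\{-1,1\}$ if and only if $a\in A$. Denote all its unknowns again by $f_i$. We regard an equation $E$ as the set of its terms, with different equations having no terms in common, and write it as
\begin{equation}\label{linear}
\sum_{o\in E}\varepsilon_o(t)\,f_{i(o)}(\alpha_ot)=0.
\end{equation}
Here $\varepsilon_o(t)$ equals $1$, $-1$ or $\sgn(a_j-t)$. Let $|E|$ be the number of terms and let $\alpha_o'$ be the slope of $\alpha_o$.

{\it Step 2. A transportation network.}
Put
$$
w_i(s)=\sum_{o\colon i(o)=i}\frac{I_{\alpha_o(0,1)}(s)}{\alpha_o'}.
$$
This function is piecewise constant, with rational values and rational jump points. It is positive because of the trivial equations. The source space and the target space are disjoint unions of copies of $(0,1)$, equipped with the following densities.

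The source contains a copy $X_i$ with density $w_i$ for each unknown, and two copies $X_o^+,X_o^-$ with density $1$ for each term. The target contains two copies $Y_i^+,Y_i^-$ with density $w_i$ for each unknown, and two copies $Y_E^+,Y_E^-$ with density $|E|/2$ for each equation. Each source point has two permitted destinations:
\begin{align*}
s\in X_i\ &\longrightarrow\ s\in Y_i^+\ \text{ or }\ s\in Y_i^-,\\
t\in X_o^{\eta}\ &\longrightarrow\ \alpha_ot\in Y_{i(o)}^{\eta}\ \text{ or }\ t\in Y_E^{\eta\varepsilon_o(t)},\qquad o\in E,\ \eta=\pm1.
\end{align*}
Suppose every point sends half of its mass to each destination. Then $Y_i^\eta$ receives density $w_i/2$ from $X_i$ and density $w_i/2$ from the intervals $X_o^\eta$. The interval $Y_E^\eta$ receives density $1/2$ for each $o\in E$. So for every $a$ we obtain a transport plan.

Now consider a measurable mapping that uses permitted destinations. Define $f_i(s)$ to be the sign $\eta$ for which $s\in X_i$ is sent to $Y_i^\eta$. Let $\theta_o^\eta(t)=1$ if $t\in X_o^\eta$ is sent to $Y_{i(o)}^\eta$, and $\theta_o^\eta(t)=0$ otherwise. The image measure has the required density on $Y_i^\eta$ if and only if for a.e. $s$
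$$
w_i(s)I_{\{f_i=\eta\}}(s)+\sum_{o\colon i(o)=i,\ s\in\alpha_o(0,1)}\frac{\theta_o^\eta(\alpha_o^{-1}s)}{\alpha_o'}=w_i(s).
$$
If $f_i(s)=\eta$, all the numbers $\theta_o^\eta$ in this sum must be $0$. Otherwise, by the definition of $w_i$, all of them must be $1$. Thus the constraints on the intervals $Y_i^\pm$ are equivalent to the relations
$$
\theta_o^\eta(t)=0\iff \eta=f_{i(o)}(\alpha_ot)\quad\text{a.e.}
$$
Under these relations, exactly one of the two points $t\in X_o^+$ and $t\in X_o^-$ is sent to $Y_E^+\cup Y_E^-$. It arrives in the copy with the sign $\varepsilon_o(t)f_{i(o)}(\alpha_ot)$. Hence the constraints on $Y_E^\pm$ say that half of the terms in (\ref{linear}) equal $1$ and half equal $-1$. Therefore, the permitted mappings that take the source measure to the target measure correspond exactly to the solutions of the system (\ref{linear}). They exist if and only if $a\in A$.

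{\it Step 3. Placing the network in the square.}
We must arrange that all segments lie on distinct lines that do not depend on $a$. Let $o'$ and $o''$ be the two terms in (\ref{input}) that contain $\sgn(a_j-t)$. Call the intervals $X_{o'}^\pm$ and $X_{o''}^\pm$ special. For $t>a_j$ interchange the points $t\in X_{o'}^\eta$ and $t\in X_{o''}^\eta$. This is a measure preserving transformation of the source, so the conclusions of Step~2 remain valid. Now each special interval has two target intervals for $t<a_j$ and two others for $t>a_j$. These four target intervals have constant densities, and the four routes are given by $t\mapsto t$.

Reparametrize every interval by the distribution function of its measure, so that all densities become $1$. Place the target intervals end to end, starting from $0$. Cut the non-special source intervals at finitely many rational points so that both routes are affine on each piece. Together with the special intervals, this gives source pieces $\Delta_1,\dots,\Delta_p$ of rational lengths. A non-special piece carries two affine functions. A special piece carries four, two on each side of a point that depends affinely on $a_j$. All these functions have rational coefficients and positive slopes, and they do not depend on $a$. The functions carried by one piece are distinct, because they map it into different target intervals.

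Place the pieces from left to right, starting from $0$ and leaving a gap of rational length $L>0$ after each one. Compared with $L=0$, the piece $\Delta_l$ is shifted by $(l-1)L$. So two lines coming from different pieces coincide for at most one value of $L$, and we can choose $L$ for which all lines are distinct. Append $p$ intervals of length $L$ to the target, and map the $l$th gap onto the $l$th new interval with slope $-1$. These $p$ lines differ from each other and from the previous ones. The gaps and the new intervals do not interact with the rest of the network.

The source and the target are now intervals of the same rational length. After rescaling them to $[0,1]$, the permitted pairs $(x,y)$ form, up to finitely many points, a polygonal family. By Step~2 it has properties (i) and (ii).
\end{proof}

\section{Kantorovich problems with the cost functions $h(x,y,\sigma^x)$ and $\Psi(g(\sigma^x)-f(x))$}

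Let $A\subset[0,1]$ be an arbitrary Souslin set. Apply Propositions \ref{segments} and \ref{poly} to the set from the proof of Corollary \ref{universal}, and fix the value of $t$ that corresponds to $A$. We obtain sets $S_a$, real polynomials $Q_a$ affine in $a$, and continuous functions $r_a$, where $a\in[0,1]$. They satisfy assertions (i) and (ii) of Proposition \ref{segments} and relation (\ref{ra}). This notation is kept to the end of the paper.

For cost functions $h(x,y,p)$, convexity in $p$ does not guarantee existence \cite[Theorem~2.2]{P}. For cost functions $\Psi(g(p)-f(x))$, existence is proved in \cite[Theorem~3.1]{P} under assumptions that include convexity of the level or sublevel sets of $g$. The next theorem shows that in neither class is there a Borel condition that is both necessary and sufficient.

\begin{theorem}\label{special}
Let $X=[0,1]$, $\mu=\lambda$, and let $A\subset[0,1]$ be a Souslin set.

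{\rm(i)} Let $Y=[0,1]$, $\nu=\lambda$ and
$$
h_a(x,y,p)=Q_a(x,y)+\int_0^1(y-z)^2\,p(dz).
$$
This function is polynomial in $x,y$ and affine in each of the arguments $a$ and $p$. The integral $\int h_a(x,y,\sigma^x)\,\sigma(dx\,dy)$ attains its infimum on $\Pi(\mu,\nu)$ if and only if $a\in A$.

{\rm(ii)} Let $Y=[0,1]\times\{0,1\}$ and let $\nu$ be the uniform distribution on $Y$. There is a continuous real function $(a,p)\mapsto g_a(p)$ on $[0,1]\times\mathcal P(Y)$ such that the integral $\int(g_a(\sigma^x)-x)^2\,dx$ attains its infimum on $\Pi(\mu,\nu)$ if and only if $a\in A$.
\end{theorem}

\begin{proof}
(i) Up to an additive constant, the functional equals
$$
\int r_a\,d\sigma+2\int_0^1\Var(\sigma^x)\,dx,
$$
and the assertion follows from (\ref{ra}).

(ii) A measure $p\in\mathcal P(Y)$ is a pair of nonnegative measures $p_0,p_1$ on $[0,1]$. Let $p^{z,y}$ be the pair $(\delta_z/2,\delta_y/2)$. Set
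\begin{multline*}
\Phi_a(p)=\Bigl(p_0([0,1])-\frac12\Bigr)^2+\sum_{i=0}^1\iint(z-y)^2\,p_i(dz)\,p_i(dy)\\
+\iint r_a(z,y)\,p_0(dz)\,p_1(dy)
\end{multline*}
and
$$
g_a(p)=2\int_0^1z\,p_0(dz)-\Phi_a(p).
$$
Then $\Phi_a\ge0$, and $\Phi_a(p)=0$ if and only if $p=p^{z,y}$ with $r_a(z,y)=0$. If $T$ preserves $\lambda$, then $\sigma^x=p^{x,Tx}$ defines a plan with $g_a(\sigma^x)-x=-r_a(x,Tx)/4$. By (\ref{ra}) and the boundedness of $r_a$, the infimum is zero, and it is attained if $a\in A$.

Conversely, let $g_a(\sigma^x)=x$ a.e. for some $\sigma\in\Pi(\mu,\nu)$. Integrating in $x$ gives $1/2-\int\Phi_a(\sigma^x)\,dx=1/2$. Hence $\sigma^x=p^{z(x),Tx}$ with $r_a(z(x),Tx)=0$ a.e., and $z(x)=g_a(\sigma^x)=x$. The marginal condition shows that $T$ preserves $\lambda$. So $a\in A$ by (\ref{ra}).
\end{proof}

\section{A dichotomy for the Kantorovich problem with the cost function $h(x,g(\sigma^x))$}

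Consider problem (\ref{gp}) with $g(p)=\int_YF\,dp$ and general marginals.

\begin{theorem}\label{dich}
Let $X$ be a complete separable metric space, let $Y$ be a Souslin space, let $\mu\in\mathcal P(X)$ be atomless and $\nu\in\mathcal P(Y)$. Let $F\colon Y\to\mathbb R^d$ be a $\nu$-integrable Borel mapping and $\eta=\nu\circ F^{-1}$.

{\rm(i)} If $\eta$ is purely atomic, then problem {\rm(\ref{gp})} is solvable for every lower semicontinuous function $h$ on $X\times\mathbb R^d$ such that $h(x,u)\ge-K(1+|u|)$ for some constant $K$.

{\rm(ii)} If $\eta$ is not purely atomic, then for every Souslin set $A\subset[0,1]$ there is a Lipschitz function $(a,x,u)\mapsto h_a(x,u)$ on $[0,1]\times X\times\mathbb R^d$ with $|h_a(x,u)|\le1+|u|$ such that problem {\rm(\ref{gp})} with the cost function $h_a$ is solvable if and only if $a\in A$.
\end{theorem}

For the first assertion we describe the extreme points of the set
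$$
\mathcal K=\bigcup_{\zeta\preceq_c\eta}\Pi(\mu,\zeta).
$$
The argument follows the scheme of Lindenstrauss's proof \cite{Lind} of Lyapunov's convexity theorem. The additional difficulty is that infinitely many atoms impose infinitely many constraints. We reduce them to finitely many by using barycentric coordinates.

\begin{proposition}\label{extreme}
If $\mu$ is atomless and $\eta$ is purely atomic with a finite first moment, then every extreme point of $\mathcal K$ is concentrated on the graph of a Borel mapping $X\to\mathbb R^d$.
\end{proposition}

\begin{proof}
Write $\eta=\sum_j\eta_j\delta_{y_j}$. Let $P\in\mathcal K$ and suppose that the conditional measures $P^x$ are not Dirac measures for $x$ in a set of positive measure. By Strassen's theorem there are Borel functions $p_j(u)\ge0$ such that $\int p_j\,dP=\eta_j$ and, $P$-a.e.,
\begin{equation}\label{kernel}
\sum_jp_j(u)=1,\qquad \sum_jp_j(u)|y_j|<\infty,\qquad \sum_jp_j(u)y_j=u.
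\end{equation}
Let $B$ be a finite set of indices such that the points $y_j$, $j\in B$, are affinely independent, and let $L_B$ be their affine hull. Denote by $U_{B,n}$ the set of all $u$ satisfying (\ref{kernel}) for which
$$
p_j(u)\ge1/n\ \text{ if } j\in B,\qquad p_j(u)=0\ \text{ if } y_j\notin L_B,\qquad \sum_jp_j(u)|y_j|\le n.
$$
These countably many Borel sets cover all $u$ satisfying (\ref{kernel}), because the set $\{y_j\colon p_j(u)>0\}$ contains a finite affine basis of its affine hull. Intersecting them with balls from a countable base, we find disjoint Borel sets $U_1,U_2$, each contained in a set of the form $U_{B,n}$, such that
$$
w(x)=P^x(U_1)P^x(U_2)>0
$$
on a set of positive measure. The measures
$$
P_1=P^x(U_2)I_{U_1}(u)\,P,\qquad P_2=P^x(U_1)I_{U_2}(u)\,P
$$
are mutually singular, both have projection $w\mu$ on $X$, and $P_1+P_2\le P$. The space $L^\infty(w\mu)$ is infinite-dimensional, so it contains a nonzero element $\theta$ with
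\begin{equation}\label{moments}
\int\theta(x)\,dP_i=0,\qquad \int\theta(x)\,u\,dP_i=0,\qquad i=1,2.
\end{equation}

Fix $i$ and let $U_i\subset U_{B,n}$. For $j\in B$ let $\beta_j$ be an affine function on $\mathbb R^d$ that extends the $j$th barycentric coordinate on $L_B$. For $j\notin B$ put $\beta_j=0$. Set $\kappa_j=\int\theta p_j\,dP_i\big/\int p_j\,dP_i$, with $0/0=0$, so that $|\kappa_j|\le\|\theta\|_\infty$. For $u\in U_i$ define
$$
q^i_j(x,u)=(\theta(x)-\kappa_j)p_j(u)+\sum_l\kappa_lp_l(u)\beta_j(y_l).
$$
Since $\sum_j\beta_j(y)=1$ and $\sum_j\beta_j(y)y_j=y$ on $L_B$, we have
$$
\sum_jq^i_j(x,u)=\theta(x),\qquad \sum_jq^i_j(x,u)y_j=\theta(x)u.
$$
By the definition of $\kappa_j$ and by (\ref{moments}),
$$
\int q^i_j\,dP_i=\sum_l\beta_j(y_l)\int\theta p_l\,dP_i=\int\theta(x)\beta_j(u)\,dP_i=0.
$$
The definition of $U_{B,n}$ also gives $|q^i_j|\le{\rm const}\cdot\|\theta\|_\infty\,p_j$ with a constant independent of $j$. Multiplying $\theta$ by a small number, we may assume that $|q^i_j|\le p_j$ holds $P_i$-a.e. for $i=1,2$.

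Then the measures
$$
\pi_j^\pm=p_jP\pm(q^1_jP_1-q^2_jP_2)
$$
are nonnegative and have total mass $\eta_j$. Moreover,
$$
\sum_j\pi_j^\pm=P^\pm,\qquad\sum_jy_j\pi_j^\pm=u\,P^\pm,\qquad\text{where } P^\pm=P\pm\theta\,(P_1-P_2).
$$
By Jensen's inequality, the projections of $P^\pm$ on $\mathbb R^d$ are dominated by $\eta$. Their projections on $X$ equal $\mu$. So $P$ is the midpoint of two distinct elements $P^+$ and $P^-$ of $\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dich}]
We work with the equivalent problem (\ref{conv}).

(i) For $\zeta\preceq_c\eta$ we have $\int(|u|-R)^+\,d\zeta\le\int(|u|-R)^+\,d\eta$ for all $R>0$, so $|u|$ is uniformly integrable with respect to the measures from $\mathcal K$. Hence the convex set $\mathcal K$ is weakly compact, and the affine functional $P\mapsto\int h\,dP$ is lower semicontinuous on it. Its minimum points form a nonempty compact face of $\mathcal K$. By the Krein--Milman theorem this face contains an extreme point of $\mathcal K$, which by Proposition \ref{extreme} gives a solution of (\ref{conv}).

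(ii) Write $\eta=m\eta_0+\eta_1$, where $m\in(0,1]$, $\eta_0$ is an atomless probability measure and $\eta_1$ is purely atomic. There is a Borel function $\psi\colon\mathbb R^d\to[0,1]$ that is continuous at $\eta$-almost every point and is an isomorphism mod~$0$ between $\eta_0$ and $\lambda$. Indeed, take a countable base $\{O_n\}$ of open balls whose boundaries have $\eta$-measure zero. The function $\psi_0=\sum_n3^{-n}I_{O_n}$ is injective and continuous outside these boundaries. It suffices to compose it with the distribution function of the atomless measure $\eta_0\circ\psi_0^{-1}$. In the same way we obtain a $\mu$-a.e. continuous isomorphism $\varphi\colon X\to[0,1]$ between $\mu$ and $\lambda$. Put $X_0=\{\varphi<m\}$. Then $\varphi/m$ is an isomorphism between $m^{-1}\mu|_{X_0}$ and $\lambda$.

Define
$$
\Gamma=\{(a,x,u)\colon\ \varphi(x)\ge m\ \text{ or }\ (\varphi(x)/m,\psi(u))\in S_a\},
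$$
$$
h_a(x,u)=\min\{1,\dist((a,x,u),\Gamma)\}-\sqrt{1+|u|^2}.
$$
The set $\{(a,s,t)\colon(s,t)\in S_a\}$ is closed. Therefore, if $\varphi$ is continuous at $x$ and $\psi$ is continuous at $u$, then the distance vanishes if and only if $(a,x,u)\in\Gamma$.

Transfer a plan concentrated on $S_a$ by means of the two isomorphisms, multiply it by $m$, and add any plan between $\mu|_{X\setminus X_0}$ and $\eta_1$. We obtain a measure from $\Pi(\mu,\eta)$ for which the distance term vanishes a.e. By Pratelli's theorem and the convexity of $\sqrt{1+|u|^2}$, the infimum in (\ref{conv}) equals $-\int\sqrt{1+|u|^2}\,d\eta$. This function is strictly convex, so by Strassen's theorem its integral with respect to a measure $\zeta\preceq_c\eta$ is strictly smaller unless $\zeta=\eta$. Thus the infimum is attained if and only if there is a mapping $T$ with
\begin{equation}\label{exact}
\mu\circ T^{-1}=\eta,\qquad (a,x,Tx)\in\Gamma\quad\text{for $\mu$-a.e. } x.
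\end{equation}

If $a\in A$, we get such a mapping on $X_0$ by transferring a measure preserving mapping with graph in $S_a$. Since $\mu$ is atomless, the set $X\setminus X_0$ can be distributed among the atoms of $\eta_1$.

Conversely, let $T$ satisfy (\ref{exact}). Every horizontal line meets $S_a$ in a finite set, and $\psi$ takes countably many values on the atoms of $\eta$. Hence $Tx$ is not an atom for a.e. $x\in X_0$. As $\mu(X_0)=m$, it follows that $T$ takes $\mu|_{X_0}$ to $m\eta_0$. Then $\psi\circ T\circ(\varphi/m)^{-1}$ preserves $\lambda$ and its graph lies in $S_a$ a.e., so $a\in A$.
\end{proof}

The equivalence of problems (\ref{gp}) and (\ref{conv}) extends to mappings $F$ with values in a separable Banach space \cite[Theorem~4.7]{P}. Assertion (i) of Theorem \ref{dich} does not.

\begin{example}
\rm
Let $X=[0,1]$, $\mu=\lambda$, $Y=\{0,1,2,\dots\}$, and let $F(j)$ be the $j$th unit vector of $\ell^1$, so that $g(p)=p$. Let $\pi_y$ be the Poisson distribution with mean $y\in[0,1]$. Take the purely atomic measure $\nu=\int_0^1\pi_y\,dy$ and the continuous cost functions
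$$
h_a(x,p)=\min_{y\in[0,1]}\bigl(r_a(x,y)+\|p-\pi_y\|_{\ell^1}\bigr).
$$
The functions $e^{-y}y^j$ span a dense subspace of $C[0,1]$. Hence the measures $\sigma^x=\pi_{Tx}$ define a plan from $\Pi(\mu,\nu)$ if and only if $T$ preserves $\lambda$. By (\ref{ra}) the infimum in (\ref{gp}) is zero. A plan has zero cost precisely when it has this form with $r_a(x,Tx)=0$ a.e. Therefore, the problem is solvable if and only if $a$ belongs to the given Souslin set $A$.
\end{example}

\end{document}
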